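\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Tau}{\mathrm{T}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\diam}{diam}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title[Oscillation costs on the line]{Optimal maps for an oscillation-type cost on the line: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Lesesvre, Pegon and Santambrogio: among the maps sending an atomless probability $\mu$ on the line to a probability $\nu$, one minimizes $\omega_\delta(T)=\sup_{|x-x'|<\delta}|T(x)-T(x')|$. We divide the line into blocks of length $\delta$, cut each block once, and rearrange a given competitor monotonically on each piece. This turns any transport plan into a piecewise monotone map of no larger cost, and Helly's selection theorem gives a minimizer.
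\end{abstract}

\subjclass[2020]{Primary 49Q22; Secondary 49J45, 26A48}
\keywords{Optimal transportation, modulus of continuity, monotone rearrangement, Helly's selection theorem}

\maketitle

\tableofcontents

\section{Introduction and motivations}

In optimal transport one is given two distributions of mass, $\mu$ and $\nu$, and looks for the cheapest way of carrying the first onto the second. For Monge \cite{Monge} the unknown is a map $T$ whose image measure $T_\#\mu$ equals $\nu$. Kantorovich \cite{Kantorovich} allowed mass to split, replacing maps by measures on the product space.

Classical costs charge each particle for its own displacement. One may also charge for the way in which neighbouring particles are pulled apart. Costs involving the gradient of $T$ are studied in \cite{LouSan,DLS}, and nonlocal integral ones in \cite{CDIS}. This paper concerns the supremal cost
$$\omega_\delta(T)=\sup_{\abs{x-x'}<\delta}\abs{T(x)-T(x')},$$
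where $\delta>0$ is fixed. Lesesvre, Pegon and Santambrogio \cite{LPS} were led to it by a question about privacy: how can the positions of the users of a network be disguised, so that they follow a prescribed law, while nearby users remain as close as possible? A bound on $\omega_\delta$ allows arbitrarily fast oscillations, so minimizing sequences need not be compact. Nevertheless, the main theorem of \cite{LPS} asserts that on the line an optimal map exists as soon as $\mu$ has no atom.

The only earlier proof that we know is the original one. It starts from an optimal plan and encloses its support in a strip, which is enlarged by two transforms until its boundaries are conjugate. The boundaries are then approximated by conjugate step functions, the local extrema of these are counted, and a limit of subdivisions is taken. This shows that the two boundaries are monotone in the same direction on each of finitely many intervals. On these intervals the plan is finally replaced by monotone maps.

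We keep this last idea, and show that the intervals can be written down directly. Divide the line into blocks of length $\delta$. If the plan lies higher over a block than over the previous one, cut the block at a highest point of the plan, and otherwise cut it at a lowest point. Monotone rearrangement of the pieces, in the appropriate directions, does not increase the cost; to see this it is enough to look at two adjacent blocks. The strip, the transforms, their regularity theory and the approximation argument are no longer needed. Nor is the prior existence of an optimal plan, which comes out as a consequence. Besides the monotone rearrangement, whose properties we prove, we use only Helly's selection theorem.

Section 2 sets up the problem and its relaxation. Section 3 contains the whole proof. Section 4 gives an example in which the number of monotone pieces has to be of order $1/\delta$, and Section 5 treats unbounded domains.

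\section{The problem and its Kantorovich formulation}

Fix $\delta>0$, compact sets $\Omega,\Omega'\subset\R$, and probabilities $\mu\in\calP(\Omega)$, $\nu\in\calP(\Omega')$. We do not require $\Omega$ and $\Omega'$ to be the supports of these measures. Let $\Tau(\mu,\nu)$ be the set of \textbf{transport maps}, that is, of Borel maps $T:\Omega\to\Omega'$ with $T_\#\mu=\nu$. The problem is to minimize on this set
\begin{equation*}\tag{$M_\delta$}
\omega_\delta(T)=\sup\{\abs{T(x)-T(x')} : x,x'\in\Omega,\ \abs{x-x'}<\delta\}.
\end{equation*}
Maps are defined at every point of $\Omega$, and no null set is discarded in the supremum.

The same quantity makes sense for a set $\Gamma\subset\R^2$ in place of a graph:
$$\omega_\delta(\Gamma)=\sup\{\abs{y-y'} : (x,y),(x',y')\in\Gamma,\ \abs{x-x'}<\delta\}.$$
Since the constraint is a strict inequality, $\omega_\delta(\overline\Gamma)=\omega_\delta(\Gamma)$.

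Let $\Pi(\mu,\nu)$ be the set of \textbf{transport plans}, the probabilities on $\Omega\times\Omega'$ with marginals $\mu$ and $\nu$, and let $\pi_1,\pi_2$ be the coordinate projections. For a plan $\gamma$, let $\calA(\gamma)$ be the family of closed sets $\Gamma\subset\Omega\times\Omega'$ such that $\gamma(\Gamma)=1$ and $\pi_1(\Gamma)=\Omega$. Following \cite[Section 5.2]{LPS}, define the relaxed cost
\begin{equation*}\tag{$K_\delta$}
\omega^K_\delta(\gamma)=\inf\{\omega_\delta(\Gamma):\Gamma\in\calA(\gamma)\}.
\end{equation*}
If $\Omega=\Supp\mu$, this is just $\omega_\delta(\Supp\gamma)$. Write $K_\star$ for the infimum of $\omega^K_\delta$ on $\Pi(\mu,\nu)$.

A transport map $T$ induces the plan $\gamma_T=(\mathrm{id},T)_\#\mu$, and the closure of its graph belongs to $\calA(\gamma_T)$. Hence
\begin{equation}\label{eq:relax}
K_\star\leq\omega^K_\delta(\gamma_T)\leq\omega_\delta(T)\qquad\text{for all }T\in\Tau(\mu,\nu).
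\end{equation}

\section{Existence of an optimal transport map}

The intervals $J_k=[k\delta,(k+1)\delta)$, $k\in\Z$, will be called \textbf{blocks}. A map on $\Omega$ is \textbf{sorted} if every block splits into two intervals, possibly empty, such that the map is monotone on the trace of each of them on $\Omega$.

The following statement is \cite[Theorem 2]{LPS}, together with the two further conclusions reached in that paper: equality with the relaxed minimum, and piecewise monotonicity with $O(1/\delta)$ pieces.

\begin{thm}\label{thm:main}
Let $\Omega,\Omega'\subset\R$ be compact, let $\mu\in\calP(\Omega)$ be atomless, and let $\nu\in\calP(\Omega')$. Then $\omega_\delta$ attains its minimum on $\Tau(\mu,\nu)$. Moreover, some minimizer is sorted, and
$$\min_{\Tau(\mu,\nu)}\omega_\delta=\min_{\Pi(\mu,\nu)}\omega^K_\delta.$$
\end{thm}

\subsection{Preliminary remarks and definitions}

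We use Helly's selection theorem in the following form \cite[Chapter VIII, \S4]{Natanson}: \emph{a sequence of real functions on a compact interval, with uniformly bounded values and total variations, has a subsequence converging at every point.}

We also need one property of the classical monotone rearrangement of a plan (see \cite[Chapter 2]{OTAM}): every point of its graph has a point of the plan to its lower right and another to its upper left. This is a pointwise variant of \cite[Lemma 10]{LPS}.

\begin{lem}\label{lem:sort}
Let $\eta$ be a finite positive measure, possibly zero, on a compact set $G\subset\R^2$. Call its marginals $\alpha$ and $\beta$, and assume that $\alpha$ is atomless. There is a nondecreasing map $S:\pi_1(G)\to\pi_2(G)$ with $S_\#\alpha=\beta$ such that, for every $x\in\pi_1(G)$,
\begin{equation}\label{eq:sort}
\min\{b:(a,b)\in G,\ a\geq x\}\ \leq\ S(x)\ \leq\ \max\{b:(a,b)\in G,\ a\leq x\}.
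\end{equation}
\end{lem}

\begin{proof}
Call $\ell(x)$ and $u(x)$ the two bounds in \eqref{eq:sort}. They are nondecreasing, and $\ell(a)\leq b\leq u(a)$ for all $(a,b)\in G$. Put $F(x)=\alpha((-\infty,x])$, $H(y)=\beta((-\infty,y])$ and
$$S(x)=\min\{y\in\pi_2(G): y\geq\ell(x),\ H(y)\geq F(x)\}.$$
The set on the right is compact. It contains $u(x)$, because the points of $G$ with $a\leq x$ satisfy $b\leq u(x)$, so that $F(x)\leq H(u(x))$. Thus $S$ is well defined and nondecreasing, and $\ell\leq S\leq u$.

For $y\in\pi_2(G)$ we have $\{S\leq y\}=\{\ell\leq y\}\cap\{F\leq H(y)\}$. These last two sets are initial segments of $\pi_1(G)$, so one contains the other. The first has $\alpha$-measure at least $H(y)$, since $\ell(a)\leq b$ on $G$. The second has $\alpha$-measure exactly $H(y)$, since $\alpha$ is atomless. Therefore $\alpha(\{S\leq y\})=H(y)$ for all $y\in\pi_2(G)$, which means that $S_\#\alpha=\beta$.
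\end{proof}

\begin{defn}
Let $\mu$ be atomless, $\gamma\in\Pi(\mu,\nu)$ and $\Gamma\in\calA(\gamma)$. To \textbf{sort upward} on a bounded interval $I$ is to apply Lemma \ref{lem:sort} to the restriction of $\gamma$ to $I\times\R$, with $G$ the closure of $\Gamma\cap(I\times\R)$. We retain the values of $S$ on $\Omega\cap I$, which is contained in $\pi_1(G)$. To \textbf{sort downward} is to do the same with the order of the $y$-axis reversed.
\end{defn}

\subsection{The proof}

The next proposition is the main step. It applies to every plan, optimal or not.

\begin{prop}\label{prop:main}
Let $\mu$ be atomless, $\gamma\in\Pi(\mu,\nu)$ and $\Gamma\in\calA(\gamma)$. There is a sorted map $T\in\Tau(\mu,\nu)$ with $\omega_\delta(T)\leq\omega_\delta(\Gamma)$.
\end{prop}

\begin{proof}
Let $K=\omega_\delta(\Gamma)$, and let $G_k\subset\Gamma$ be the closure of $\Gamma\cap(J_k\times\R)$. Two points of a block are less than $\delta$ apart, so we can choose numbers $c_k$ with
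$$\pi_2(G_k)\subset[c_k-K/2,\ c_k+K/2].$$
Call the index $k$ \emph{rising} if $c_{k-1}\leq c_k$, and \emph{falling} otherwise.

\smallskip
\emph{Construction.} Blocks that miss $\Omega$ are ignored. For the others, let $(s_k,t_k)$ be a highest point of $G_k$ if $k$ is rising, and a lowest point if $k$ is falling. Cut $J_k$ into the pieces
$$J_k^-=[k\delta,s_k),\qquad J_k^+=[s_k,(k+1)\delta).$$
On each of the pieces $J_{k-1}^+$ and $J_k^-$, separately, sort upward if $k$ is rising and downward if $k$ is falling. This defines a sorted map $T:\Omega\to\Omega'$. Summing over the pieces gives $T_\#\mu=\nu$, and by construction
\begin{equation}\label{eq:range}
T(\Omega\cap J_k)\subset\pi_2(G_k)\subset[c_k-K/2,\ c_k+K/2].
\end{equation}

\smallskip
\emph{Estimate.} Let $x,x'\in\Omega$ with $x<x'<x+\delta$. If they lie in the same block, then $\abs{T(x)-T(x')}\leq K$ by \eqref{eq:range}. Otherwise $x\in J_{k-1}$ and $x'\in J_k$ for some $k$. We treat the case where $k$ is rising; the other is identical with the $y$-axis reversed. By \eqref{eq:range},
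$$T(x)-T(x')\leq c_{k-1}-c_k+K\leq K.$$
To bound the opposite difference, we find two points of $\Gamma$.
\begin{itemize}
\item There is $(a,b)\in G_{k-1}$ with $a\geq x$ and $b\leq T(x)$. If the piece containing $x$ was sorted upward, this is \eqref{eq:sort}. If not, then $x\in J_{k-1}^-$ and $k-1$ is falling, and we take the lowest point $(s_{k-1},t_{k-1})$.
\item There is $(a',b')\in G_k$ with $a'\leq x'$ and $b'\geq T(x')$. If $x'\in J_k^-$, this is \eqref{eq:sort}. If $x'\in J_k^+$, we take the highest point $(s_k,t_k)$.
\end{itemize}
Since $x\leq a\leq k\delta\leq a'\leq x'$, we have $\abs{a-a'}<\delta$, and therefore
\[T(x')-T(x)\leq b'-b\leq K.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:main} there are sorted maps $T_n\in\Tau(\mu,\nu)$ with $\omega_\delta(T_n)\leq K_\star+1/n$. Extend them to the convex hull of $\Omega$ by composing with the nondecreasing map $x\mapsto\max(\Omega\cap(-\infty,x])$. They take values in $\Omega'$ and have a bounded number of monotone pieces, so their total variations are uniformly bounded. By Helly's theorem, a subsequence converges at every point of $\Omega$ to a Borel map $T:\Omega\to\Omega'$.

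For bounded continuous $\varphi$, dominated convergence gives $\int\varphi\circ T\,d\mu=\int\varphi\,d\nu$, so $T\in\Tau(\mu,\nu)$. Passing to the limit for each pair $x,x'$ gives $\omega_\delta(T)\leq K_\star$. By \eqref{eq:relax}, the map $T$ and the plan $\gamma_T$ are both optimal, with cost $K_\star$. Finally, Proposition \ref{prop:main}, applied to $\gamma_T$ and the closure of the graph of $T$, provides a sorted minimizer.
\end{proof}

\section{A counter-example}

A sorted map has at most $2\diam(\Omega)/\delta+4$ monotone pieces. An example in \cite[Section 4]{LPS}, credited there to J.~Louet, shows that one piece is not always enough for optimality. The following one shows that the order of our bound cannot be lowered.

Let $n\geq2$, and let $\Omega$ be the union of the intervals $I_j=[2j\delta,(2j+1)\delta]$ for $0\leq j<n$. Let $\mu$ spread the mass $2^j/(2^n-1)$ uniformly on $I_j$. Define $U=0$ on $I_j$ for even $j$ and $U=1$ on $I_j$ for odd $j$, and take $\Omega'=\{0,1\}$ and $\nu=U_\#\mu$.

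Since $\omega_\delta(U)=0$, any optimal map $T$ is constant on each $I_j$. The equality $\mu(\{T=1\})=\mu(\{U=1\})$ and the uniqueness of binary expansions then force $T=U$. An interval on which $U$ is monotone meets at most two of the $I_j$. Hence the unique optimal map needs at least $n/2>\diam(\Omega)/(4\delta)$ pieces.

\section{Technical extensions}

Two extensions are discussed in \cite[Section 5]{LPS}. One, where $\Omega$ is larger than $\Supp\mu$, is already included in Theorem \ref{thm:main}. The other concerns unbounded domains. We keep the definitions of Section 2. If $K_\star=+\infty$, then all transport maps have infinite cost by \eqref{eq:relax}, so only the finite case is of interest.

\begin{prop}
Theorem \ref{thm:main} holds for closed sets $\Omega,\Omega'\subset\R$, provided that $K_\star<+\infty$.
\end{prop}

\begin{proof}
When $\omega_\delta(\Gamma)$ is finite, the sets $G_k$ are still compact, and the proof of Proposition \ref{prop:main} is unchanged. So there are sorted transport maps $T_n$ with $\omega_\delta(T_n)\leq K_\star+1/n$. We have to bound them locally, uniformly in $n$.

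Given $x\in\Supp\mu$, choose $R$ with $\nu(\{\abs{y}>R\})<\mu((x-\delta,x+\delta))$. Each $T_n$ takes a value in $[-R,R]$ at some point of $\Omega\cap(x-\delta,x+\delta)$, whence $\abs{T_n(x)}\leq R+K_\star+1$. It follows that the sequence is bounded at every point which can be joined to $\Supp\mu$ by a finite chain in $\Omega$ with steps shorter than $\delta$.

The set $Z$ of the remaining points of $\Omega$ is $\mu$-null, is a union of sets $\Omega\cap J_k$, and lies at distance at least $\delta$ from $\Omega\setminus Z$. We may thus give all the $T_n$ one fixed value of $\Omega'$ on $Z$, keeping all their properties. The sequence is now bounded at every point, and hence uniformly bounded on each block, since its oscillation there is at most $K_\star+1$. Apply Helly's theorem as before to $\Omega\cap[-m,m]$ for $m=1,2,\dots$, and take a diagonal subsequence. It converges everywhere on $\Omega$, and the last paragraph of the proof of Theorem \ref{thm:main} applies without change.
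\end{proof}

\end{document}
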